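# A RATE–DISTORTION LAW FOR RECONSTRUCTING LAYERS FROM FROZEN FEATURES UP TO NEURON PERMUTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many frozen features does a normalization layer need to reconstruct a weight matrix whose neurons may be reordered? Without reordering, an $n\times d$ target with unknown singular vectors needs order $nd$ features, even at rank one. We determine the effect of reordering for the Frobenius loss, large $n$, and worst-case targets with given bounds on their singular values.

With row permutations and $d\le m\le nd/\mathrm{polylog}\,n$ features, the best loss over all feature distributions is the Gaussian distortion–rate function of the singular values at rate $\ln(m/d)$. This is sharp up to a factor $1+o(1)$ in the loss and a polylogarithmic factor in $m$. In particular, rank $r$ and relative error $\varepsilon\le1/2$ require $d\min\{n,\varepsilon^{-r}\}$ features, up to polylogarithmic factors.

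The rate becomes $\ln m$ for a square layer that is permuted on both sides, if $m\le n^2/\mathrm{polylog}\,n$. It becomes $\frac12\ln m$ for a chain of layers with shared permutations, if $m\le n/\mathrm{polylog}\,n$. These two laws have an additional slack $O(\log(1/\varepsilon))$ in the loss. Explicit orthonormal features attain the upper bounds of all three laws, with permutations found in randomized polynomial time.

## 1 INTRODUCTION

Can the symmetries of a neural network substitute for trainable parameters? Frankle et al. (2021) showed that networks with frozen random weights learn surprisingly well through their normalization parameters alone. Giannou et al. (2023) and Burkholz (2024) proved that two frozen layers with a normalization layer between them can represent any $n\times d$ target layer. They need about $nd$ intermediate features, so no trainable parameters are saved.

The submission *Random features for normalization layers*, cited below as RF, proposes a way around this count. Hidden neurons have no intrinsic order, so it suffices to reconstruct any permuted copy of the target. RF expresses the resulting loss as a minimum over permutations and bounds the probability of matching sparse targets with random masks. For low rank targets, its greedy search finds almost no gain. RF also suggests that nothing improves on training a random subset of the weights.

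This leaves open whether the obstacle is the search, the features, or the symmetry itself. We answer the question by optimizing over all permutations and all feature distributions. With suitable features, permutations reduce the width requirement of a hidden layer of bounded rank, at fixed accuracy, from quadratic to polylogarithmic. The gain disappears for every choice of features once the stable rank is much larger than $\ln n$.

### 1.1 CONTRIBUTIONS

All results concern large $n$ and worst-case targets with given bounds on their singular values.

1. For row permutations, the setting of RF, we identify the minimax loss with a distortion–rate function, up to polylogarithmic factors in the number of features (Theorem 2.1).
2. We show that a random subset of the weights is asymptotically optimal at stable rank much larger than $\ln n$ (Theorem 2.3). At bounded rank and fixed accuracy, it needs almost $n$ times too many parameters (Corollary 2.2).
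3. We construct perfectly conditioned features that attain the distortion–rate bounds for all spectra at once (Section 3).
4. We find the rate for square hidden layers and for chains of them, up to a logarithmic factor in the loss and in the ranges of $m$ stated in Theorem 4.1.
5. For a single hidden layer of rank at most $\ln^3n$ and fewer than $n/\mathrm{polylog}\,n$ parameters, the lower bound extends to all polynomial parameterizations of degree at most $n$ (Theorem 4.2).

Like Theorem 4.1 of RF, we measure errors in weight space and keep the output scales fixed. Approximating only the network function can be cheaper. Our logarithmic factors are not optimized and are too large to give guarantees at practical widths.

### 1.2 RELATED WORK

**Training only normalization layers.** Exact reconstruction of general targets is possible with $n(d-1)+1$ features (Burkholz, 2024). For square targets of rank $r$, Giannou et al. (2023) use four frozen layers of width $nr$. Our count for a hidden layer of fixed rank, at fixed accuracy, is polylogarithmic in $n$. Zhang (2026) and Wang et al. (2026) study affine parameterizations and compression at the level of the network function.

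**Permutation symmetry.** Permutations have been used to merge models (Ainsworth et al., 2023), match random wide networks (Ferbach et al., 2024), improve quantization (Martinez et al., 2021), and sharpen covering numbers (Deng et al., 2026). Varshney & Goyal (2006) study source coding when order is irrelevant. Our question is different: how large must a fixed linear space be to come close to every permutation orbit in a class?

**Quantization and matrix organization.** Gaussian codebooks are known to work for non-Gaussian sources (Lapidoth, 1997). Lemma A.1 is a non-asymptotic relative of this fact and of the ellipsoid coverings of Dumer et al. (2004). Block constant approximation after reordering goes back to Frieze & Kannan (1999). Gavish & Coifman (2012) compress matrices that are smooth with respect to row and column trees, using the sparse tensor products of Smolyak (1963). We use this idea too, but our basis is fixed before the target is seen. Our lower bounds control an adaptive choice by mutual information, as in Russo & Zou (2016).

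## 2 THE WIDTH REQUIREMENT UP TO PERMUTATIONS

**Background and notation.** Two frozen linear layers with $m$ trainable scales between them compute
$$W^{(2)}\operatorname{diag}(\gamma)W^{(1)}=\sum_{a=1}^m\gamma_au_av_a^T\in\mathbb R^{n\times d}.$$
The matrices $u_av_a^T$ are the *features*, and $\mathcal V$ is their span. In RF, $(n,d,m)$ are called $(c_2,c_0,c_1)$. Matrix norms and distances are Frobenius unless marked otherwise. We put
$$p=\min\{n,d\},\qquad \ell=\ln n,\qquad \Lambda=10\ln\ell .$$
The letters $c,C$ denote positive absolute constants. Throughout, $n$ exceeds an absolute constant.

For a nonzero sequence $\sigma_1\ge\dots\ge\sigma_p\ge0$, let $\mathcal T(\sigma)$ contain the matrices whose $j$-th singular value is at most $\sigma_j$ for every $j$. The best loss under row permutations is
$$\mathcal E^{\rm row}_m(\sigma)=\inf\ \sup_{W\in\mathcal T(\sigma)}\ \mathbb E\,\min_P\operatorname{dist}^2(PW,\mathcal V).$$
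The infimum runs over all joint distributions of at most $m$ features, including deterministic ones.

For $L$ consecutive $n\times n$ matrices between hidden layers, all $L+1$ neuron layers can be permuted. We give each matrix its own $m$ features and define $\mathcal E^{(L)}_m(\sigma)$ in the same way, with $W_1,\dots,W_L\in\mathcal T(\sigma)$ and the loss
$$\min_{P_0,\dots,P_L}\frac1L\sum_{l=1}^L\operatorname{dist}^2\big(P_lW_lP_{l-1}^T,\mathcal V_l\big).$$
The surrounding layers are assumed to absorb $P_0$ and $P_L$.

**No permutations.** Without permutations, the minimax loss is exactly $(1-m/(nd))\|\sigma\|^2$ for $m\le nd$. A random subset of $m$ weights attains it, and a target with uniformly random singular vectors forces it. Low rank alone therefore does not help.

**The distortion–rate function.** For $R>0$, define
$$D_\sigma(R)=\min\Big\{\sum_j\sigma_j^2e^{-2R_j}:\ R_j\ge0,\ \sum_jR_j=R\Big\},$$
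and put $D_\sigma(R)=\|\sigma\|^2$ for $R\le0$. This is the distortion–rate function of a Gaussian source with variances $\sigma_j^2$ (Cover & Thomas, 2006, Chapter 10). The minimizer has a *water level* $\theta>0$, with
$$R_j=\tfrac12\max\{\ln(\sigma_j^2/\theta),0\},\qquad D_\sigma(R)=\sum_j\min\{\sigma_j^2,\theta\}. \tag{1}$$
For $R\ge0$ we have $D_\sigma(R)\ge e^{-2R}\|\sigma\|^2$.

**Theorem 2.1 (Row permutations).** *For every $\sigma$ and $d\le m\le nd/\ell^{10}$,*
$$\Big(1-\frac C\ell\Big)D_\sigma\Big(\ln\frac md+\Lambda\Big)\le\mathcal E^{\rm row}_m(\sigma)\le\Big(1+\frac1n\Big)D_\sigma\Big(\ln\frac md-\Lambda\Big).$$
*The upper bound holds for all $m\le nd$, with orthonormal features that depend only on $n,d,m$ and a permutation found in randomized polynomial time.*

*Proof outline.* We cluster the rows with a random codebook and permute the clusters onto fixed blocks. For the converse, a union bound over $n!$ permutations would only give the rate $\ln n$. We instead use a target with $k\approx m/d$ distinct neurons, each repeated many times. One random copy of each neuron preserves the loss on average, and the positions of these copies carry only about $k\ln k$ nats about the target. All proofs are in the appendix.

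**Corollary 2.2 (Low rank targets).** *Let $1\le r\le p$ and $0<\varepsilon\le1/2$. Let $m^\ast$ be the least number of features for which some feature distribution has expected loss at most $\varepsilon^2\|W\|^2$, under row permutations, for every $W$ of rank at most $r$. Then*
$$c\,\ell^{-10}\le\frac{m^\ast}{d\min\{n,\varepsilon^{-r}\}}\le C\,\ell^{10}.$$

At fixed $\varepsilon$, polynomial savings thus end at rank $\ln n/\ln(1/\varepsilon)$. Far beyond this point, even constant factor savings vanish.

**Theorem 2.3 (High stable rank).** *Let $s=\|\sigma\|^2/\sigma_1^2$ and $m\le nd$. Then*
$$1-\frac m{nd}-C\sqrt{\frac\ell s}\le\frac{\mathcal E^{\rm row}_m(\sigma)}{\|\sigma\|^2}\le1-\frac m{nd}.$$
*If $d=n$, the same bounds hold for $\mathcal E^{(1)}_m(\sigma)$.*

## 3 FEATURES THAT EXPLOIT PERMUTATIONS

A feature that is constant on a block of neurons is useful when these neurons are similar. The sizes of the groups of similar neurons depend on the target, while the blocks must be fixed in advance. One hierarchy of blocks resolves this for all targets.

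**Lemma 3.1 (Universal partitions).** *There are partitions $\mathcal B_0,\mathcal B_1,\dots$ of $\{1,\dots,n\}$, each refining the previous one, with $|\mathcal B_i|\le C2^i\ell^2$ and the following property. For every successively refining sequence of partitions $\mathcal C_i$ with $|\mathcal C_i|\le2^i$, a single permutation maps each class of each $\mathcal C_i$ onto a union of blocks of $\mathcal B_i$. It can be found in polynomial time.*

Let $F_i\subset\mathbb R^n$ be the space of vectors that are constant on the blocks of $\mathcal B_i$. Choose an orthonormal basis $f_1,\dots,f_n$ such that every $F_i$ is spanned by an initial segment.

**Block features.** For row permutations we use the matrices $f_ae_j^T$ that span $F_q\otimes\mathbb R^d$. There are at most $Cd2^q\ell^2$ of them.

**Cross features.** For hidden layers we use the matrices $f_af_b^T$ that span
$$\mathcal H_q=\sum_{i=0}^qF_i\otimes F_{q-i},\qquad\dim\mathcal H_q\le C(q+1)2^q\ell^4. \tag{2}$$
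They pair a fine resolution on one side with a coarse resolution on the other. In both cases, we take the largest family with at most $m$ members.

**Conditioning.** Both families are orthonormal. For a fixed permutation, one gradient step of size $1/2$ solves the reconstruction problem. In the terminology of RF, they are subsets of Ortho cond features for a specific basis.

**Standard features miss the gain.** Every set of $m$ individual weights has relative loss at least $1-m/(nd)$ on a rank one sign matrix, under all permutations. Gaussian features have at least this expected relative loss on the constant matrix, by rotation invariance.

## 4 HIDDEN LAYERS

**Theorem 4.1 (Permutations on both sides).** *Let $\nu=\min\{L,2\}$. Assume $1\le m\le n^2/\ell^{10}$ if $L=1$, and $1\le m\le n/\ell^{10}$ if $L\ge2$. Put $D_\pm=D_\sigma((\ln m\pm\Lambda)/\nu)$. Then*
$$c\,D_+\le\mathcal E^{(L)}_m(\sigma)\le C\,D_-\ln\frac{e\|\sigma\|^2}{D_-}.$$
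*The upper bound holds for all $m\le n^2$, with cross features and permutations found in randomized polynomial time.*

A single hidden layer of rank $r$ can therefore be reconstructed to relative error $\varepsilon\le1/2$ with $(C\sqrt{\ln(1/\varepsilon)}/\varepsilon)^r\ell^{10}$ features. The exponent $r$ is optimal. Clustering rows and columns at a single resolution would give the exponent $2r$. In a chain, each neuron serves two matrices, and $2r$ becomes the true exponent.

Could additional normalization layers, or a low rank or tensor factorization, do better? All of these are polynomial in their parameters, and the next result limits them as long as the number of parameters is sublinear.

**Theorem 4.2 (Nonlinear parameterizations).** *Let $\sigma$ have at most $\ell^3$ nonzero entries, and let $1\le m\le n/\ell^{10}$. For every random polynomial map $\Psi:\mathbb R^m\to\mathbb R^{n\times n}$ of degree at most $n$,*
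$$\sup_{W\in\mathcal T(\sigma)}\mathbb E\,\min_{P_0,P_1}\inf_\gamma\|P_1WP_0^T-\Psi(\gamma)\|^2\ge c\,D_\sigma(\ln m+\Lambda).$$

## 5 DISCUSSION

RF asks how much misalignment between frozen features and a target can be tolerated. For layerwise reconstruction, permutations compensate for unknown singular vectors in a logarithmic number of directions, and no feature distribution does better. Within this limit the savings are large, and they are compatible with perfect conditioning.

We leave three gaps. The factor $\ln(e\|\sigma\|^2/D_-)$ in Theorem 4.1 may be unnecessary. Our bounds do not determine the loss for low rank targets when $m$ is a constant fraction of $nd$, or for chains when $m$ exceeds $n/\ell^{10}$. Finally, we compute the permutations from the target, and we do not show that training from data finds these solutions.

## REFERENCES

S. Ainsworth, J. Hayase, and S. Srinivasa. Git Re-Basin: Merging models modulo permutation symmetries. *ICLR*, 2023.

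Anonymous (RF). Random features for normalization layers. Manuscript under review.

R. Burkholz. Batch normalization is sufficient for universal function approximation in CNNs. *ICLR*, 2024.

T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

R. Deng, G. Shen, and T. Xiong. Sharp covering-number bounds for feedforward ReLU networks via parameter symmetries. arXiv:2611.15300, 2026.

I. Dumer, M. Pinsker, and V. Prelov. On coverings of ellipsoids in Euclidean spaces. *IEEE Trans. Inf. Theory*, 2004.

D. Ferbach, B. Goujaud, G. Gidel, and A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. *AISTATS*, 2024.

J. Frankle, D. Schwab, and A. Morcos. Training BatchNorm and only BatchNorm. *ICLR*, 2021.

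A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

M. Gavish and R. Coifman. Sampling, denoising and compression of matrices by coherent matrix organization. *Appl. Comput. Harmon. Anal.*, 2012.

A. Giannou, S. Rajput, and D. Papailiopoulos. The expressive power of tuning only the normalization layers. *COLT*, 2023.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

A. Lapidoth. On the role of mismatch in rate distortion theory. *IEEE Trans. Inf. Theory*, 1997.

J. Martinez et al. Permute, quantize, and fine-tune: Efficient compression of neural networks. *CVPR*, 2021.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

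S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*, 1963.

L. Varshney and V. Goyal. Toward a source coding theory for sets. *Data Compression Conference*, 2006.

H.-Y. Wang, M. Wang, and L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.

S. Zhang. Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157, 2026.

## A APPENDIX

We use the following standard facts.

- **(T1) Entropy inequality.** For probability measures $\mu,\mu'$, we have $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\mu')+\ln\mathbb E_{\mu'}e^f$.
- **(T2) Gaussian converse** (Cover & Thomas, 2006, Chapter 10). If $X$ has independent $N(0,v_a)$ coordinates, then for every $\hat X$ there are $I_a\ge0$ with $\sum_aI_a\le I(X;\hat X)$ and $\mathbb E\|X-\hat X\|^2\ge\sum_av_ae^{-2I_a}$.
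- **(T3) Warren's bound** (Goldberg & Jerrum, 1995). Any $N\ge m$ real polynomials of degree at most $\Delta$ in $m$ variables realize at most $(8e\Delta N/m)^m$ sign vectors in $\{-,0,+\}^N$.
- **(T4) Concentration** (Meckes, 2019, Theorem 5.17). A $1$-Lipschitz function $f$ of independent Haar matrices in $SO(N)$ satisfies $\mathbb P(f>\mathbb Ef+t)\le e^{-(N-2)t^2/24}$.
- **(T5) Gaussian norms** (Davidson & Szarek, 2001, and the Poincaré inequality). A $k\times r$ matrix $G$ with independent $N(0,1/k)$ entries satisfies $\mathbb E\|G\|_{\rm op}^2\le(1+\sqrt{r/k})^2+1/k$.

### A.1 PROOF OF LEMMA 3.1

Let $h=\lceil\log_2n\rceil$. We reserve positions in rounds. While $n'\ge2h$ positions remain, let $b=2^a$ be the largest power of two with $2hb\le n'$. Reserve the next $hb$ positions, and cut them into consecutive blocks of length $\max\{b/2^i,1\}$ for $\mathcal B_i$. The last positions, fewer than $2h$, are singletons in every $\mathcal B_i$.

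Since $hb>n'/4$, there are $O(\ell)$ rounds. Each adds at most $h2^i$ blocks to $\mathcal B_i$. This proves the size bound.

Now let the partitions $\mathcal C_i$ be given, and consider a round with $n'$ unplaced neurons. Start from singletons, which we call groups of level $a$. For $i=a-1,\dots,0$, pair the groups of level $i+1$ within each class of $\mathcal C_i$ to form the groups of level $i$. At most one group per class remains unpaired and is set aside. This removes at most $2^i\cdot b/2^{i+1}=b/2$ neurons per level.

As $a\le h$, at least $(2hb-hb/2)/b\ge h$ groups of level $0$ are formed. Place $h$ of them in the reserved positions, each in the order of its pairing tree. All other neurons return to the pool for the next round. Every block of $\mathcal B_i$ is then filled from a single class of $\mathcal C_i$. ∎

### A.2 UPPER BOUND IN THEOREM 2.1

**Lemma A.1 (Clustering).** *For $W\in\mathcal T(\sigma)$ and $0<R\le\ell$, there is a matrix $\hat W$ with at most $Ce^R\ell^4$ distinct rows such that $\|W-\hat W\|^2\le(1+1/n)D_\sigma(R)$.*

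*Proof.* Write the rows $x$ of $W$ in the right singular basis, so that $\sum_xx_j^2\le\sigma_j^2$. With $R_j$ from (1), put
$$D=D_\sigma(R),\qquad\beta_j=e^{-2R_j},\qquad\kappa=\sum_j(1-\beta_j)\in(0,2R].$$
For a row $x$, put
$$D_x=\sum_j\beta_jx_j^2,\qquad t_x=\sum_j(1-\beta_j)\beta_jx_j^2 .$$
Then $\sum_xD_x\le D$ and $t_x\le D$. For $t>0$, consider
$$\mu_t=\bigotimes_jN\Big(0,\frac{t(1-\beta_j)}{\kappa\beta_j}\Big),\qquad\mu_{t,x}=\bigotimes_jN\Big((1-\beta_j)x_j,\frac{t(1-\beta_j)}\kappa\Big).$$
Coordinates with $\beta_j=1$ vanish under both measures. Direct computation gives
$$\mathrm{KL}(\mu_{t,x}\|\mu_t)=R+\frac\kappa2\Big(\frac{t_x}t-1\Big),\qquad\mathbb E_{y\sim\mu_{t,x}}\|x-y\|^2=D_x-t_x+t .$$

Take the geometric grid in $[D/n^2,D]$ that starts at $D/n^2$ and has ratio $1+1/\ell$. It has $O(\ell^2)$ points. Assign to $x$ the largest grid point $t\le\max\{t_x,D/n^2\}$. The divergence is then at most $R+1$, and the mean squared distance is at most $D_x+D/n^2$.

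Let $\Phi(\rho)=\mu_t(\|x-y\|\le\rho)$. This function is log-concave, because Gaussian measures are log-concave. It is also continuous, so $\Phi(\|x-y\|)$ is uniform on $[0,1]$ under $\mu_t$. Applying (T1) to $f=-(1-1/\ell)\ln\Phi(\|x-y\|)$ yields
$$\mathbb E_{\mu_{t,x}}\big[-\ln\Phi(\|x-y\|)\big]\le\frac{R+1+\ln\ell}{1-1/\ell}\le R+\ln\ell+3 .$$
By Jensen's inequality and the monotonicity of $\Phi$,
$$\Phi\big(\sqrt{D_x+D/n^2}\big)\ge e^{-R-3}/\ell .$$

Draw $\lceil2e^{R+3}\ell^2\rceil$ independent points from each $\mu_t$ on the grid. With probability at least $1-1/n$, every row $x$ has a point within squared distance $D_x+D/n^2$. Replacing each row by its nearest point gives $\hat W$. ∎

Now put $R=\ln(m/d)-\Lambda$. If $R\le0$, the zero matrix attains the bound. Otherwise take $\hat W$ from Lemma A.1, and let $q$ be minimal with $2^q\ge Ce^R\ell^4$. Apply Lemma 3.1 with the trivial partition for $i<q$ and the classes of equal rows of $\hat W$ for $i\ge q$. This gives $P\hat W\in F_q\otimes\mathbb R^d$. The number of features is $O(de^R\ell^6)=O(m/\ell^4)$, which is at most $m$. ∎

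### A.3 UPPER BOUND IN THEOREM 4.1

Put $R=(\ln m-\Lambda)/\nu$ and $D=D_\sigma(R)$. We may assume $R>0$. Let $\theta$ be the water level, and let $r$ count the indices with $\sigma_j\ge81\sqrt\theta$. Truncating a layer to rank $r$ costs at most $81^2D$. It remains to approximate the truncations $U\Sigma V^T$, where $r\ge1$. For $j\le r$, put
$$B_j=\log_2\frac{\sigma_j}{81\sqrt\theta},\qquad B=\sum_jB_j,\qquad T=\max\{1,\lceil B_1\rceil\},\qquad b_j(t)=\Big\lfloor\frac{tB_j}T\Big\rfloor .$$
By (1), we have $81^r2^B\le e^R$.

**Nested rounding.** Let $x_i$ be the rows of $U$. Let $\rho_i$ be the smallest integer power of two that is at least $\max\{\|x_i\|/\sqrt r,n^{-1/2}\}$. These numbers take $O(\ell)$ values, and $\sum_i\rho_i^2\le8$.

Draw independent uniform shifts $\xi_j\in[0,1)$. For $0\le t\le T$, let $(U_t)_{ij}$ be $\rho_i$ times the midpoint of the cell of the grid $\xi_j+2^{-b_j(t)}\mathbb Z$ that contains $x_{ij}/\rho_i$. The position of $x_{ij}/\rho_i$ in its unit cell is uniform. Therefore
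$$(U-U_t)_{ij}=\rho_i\sum_{b>b_j(t)}\epsilon_{ijb}2^{-b-1}, \tag{3}$$
where, for each fixed $i$, the $\epsilon_{ijb}$ are independent fair signs. In particular, column $j$ of $U-U_t$ has expected squared norm at most $4^{-b_j(t)}$. Round $V$, and the factors of all other layers, in the same way with independent shifts.

**The permutations.** Group two rows at level $t$ if they share $\rho_i$ and all their cells. These partitions are nested. A unit cube that meets the ball of radius $\sqrt r$ lies in the ball of radius $2\sqrt r$, whose volume is at most $9^r$. Hence level $t$ has at most $C\ell\,9^r2^{tB/T}$ classes.

Each neuron layer indexes at most $\nu$ factors. The common refinement of their partitions at level $t$ has at most $2^{i_t}$ classes, where
$$i_t=\big\lceil\nu\log_2(C\ell\,9^r2^{tB/T})\big\rceil .$$
Apply Lemma 3.1 to each neuron layer. For $\mathcal C_i$, take the refinement at the last level $t$ with $i_t\le i$, or the trivial partition if there is none. After permuting, the columns of every $U_t$ and $V_t$ lie in $F_{i_t}$. The matrix
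$$S=U_0\Sigma V_T^{\top}+\sum_{t=1}^T(U_t-U_{t-1})\Sigma V_{T-t}^{\top}$$
is therefore permuted into $\mathcal H_q$, where $q=\max_t(i_t+i_{T-t})$. We have $2^q\le C\ell^4e^{\nu R}=Cm/\ell^6$, so (2) gives $\dim\mathcal H_q\le m$.

**The error.** Telescoping gives
$$U\Sigma V^{\top}-S=(U-U_T)\Sigma V^{\top}+U_0\Sigma(V-V_T)^{\top}+\sum_{t=1}^T(U_t-U_{t-1})\Sigma(V-V_{T-t})^{\top}.$$
By (3) and $\sigma_j^24^{-B_j}=81^2\theta$, the first two terms have expected squared norm at most $Cr\theta$.

In each entry of the last sum, different pairs $(t,j)$ use disjoint signs of $U$, so their contributions are uncorrelated. A pair contributes only if $b_j(t)>b_j(t-1)$, which happens for at most $B_j$ values of $t$. Its contribution to the expected squared norm is at most
$$\sigma_j^2\,4^{-b_j(t-1)-b_j(T-t)}\le\sigma_j^2\,4^{3-B_j}\le C\theta .$$
The expected squared error is thus at most $C\theta(r+B)\le C'\theta R$.

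Let $r_0$ count the indices with $\sigma_j^2>\theta$. Then $r_0\theta\le D\le\|\sigma\|^2$. By concavity of the logarithm and monotonicity of $x\ln(e/x)$ on $(0,1]$,
$$2\theta R\le r_0\theta\ln\frac{\|\sigma\|^2}{r_0\theta}\le D\ln\frac{e\|\sigma\|^2}D .$$
Adding the truncation error and averaging over layers proves the bound in expectation over the shifts. By Markov's inequality, twice this bound holds with probability at least $1/2$. ∎

### A.4 LEMMAS FOR THE LOWER BOUNDS

Call a distribution of targets *$x$-hard* if its expected loss is at least $x$ for all fixed feature spaces of dimension at most $m$. By averaging, the minimax loss is then at least $x$.

Our random targets $W$ will only satisfy $W/\omega\in\mathcal T(\sigma)$ for a random $\omega>0$. The loss is homogeneous of degree two. Hence, if $W$ is $x$-hard, the law of $W/\omega$ reweighted by $\omega^2$ is $(x/\mathbb E\omega^2)$-hard. We call this step *rescaling*.

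For $k\le n$, fix $k$ disjoint groups of $g=\lfloor n/k\rfloor$ neurons. Let $K\in\mathbb R^{n\times k}$ have their normalized indicators as its orthonormal columns.

**Lemma A.2 (Sampling).** *Let a permutation $P$ and a matrix $A$ with $n$ rows be functions of a random variable $X$. Given $X$, draw $z_1,\dots,z_k$ independently, with $z_a$ uniform among the positions to which $P$ sends group $a$. Put $Z=(z_a)_a$, and let $\Gamma_Z$ have rows $\sqrt g\,e_{z_a}^T$. Then*
$$\Gamma_ZPK=I_k,\qquad\mathbb E\big[\|\Gamma_ZA\|^2\,\big|\,X\big]\le\|A\|^2,\qquad I(X;Z)\le k\ln(2k).$$

*Proof.* The first identity follows from the definition of $K$. Each row of $A$ is selected with probability at most $1/g$, which gives the second claim. Finally, $I(X;Z)=H(Z)-H(Z\mid X)\le k\ln n-k\ln g$, and $n/g\le2k$. ∎

**Lemma A.3 (Few parameters carry little information).** *Let $X$ be a $k\times r'$ matrix with independent entries $X_{aj}\sim N(0,\tau_j^2/k)$, where $k,r'\le n$. Let $Z$ be a finite random variable with $I(X;Z)\le k(R-1)$, where $R\le2\ell$. For each value $z$, let $\Psi_z:\mathbb R^{m'}\to\mathbb R^{k\times r'}$ be polynomial of degree at most $2n$, where $1\le m'\le k/\ell^2$. Then*
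$$\mathbb E\operatorname{dist}^2(X,\operatorname{im}\Psi_Z)\ge(1-4/n)D_\tau(R).$$

*Proof.* Normalize $\|\tau\|=1$, so that $D_\tau(R)\ge n^{-4}$. Clip the entries of each matrix in $\operatorname{im}\Psi_z$ to $[-n,n]$, and round them to multiples of $n^{-4}$. The result is determined by the signs of $O(n^7)$ polynomials. By (T3), there are at most $e^{Cm'\ell}\le e^k$ results.

Let $\hat X$ be the result closest to $X$ for $z=Z$. Then
$$I(X;\hat X)\le I(X;Z)+H(\hat X\mid Z)\le kR .$$
By (T2) and convexity of the exponential, $\mathbb E\|X-\hat X\|^2\ge D_\tau(R)$.

Clipping is a contraction and changes $X$ by at most $n^{-3}$ in $L^2$. Rounding changes a matrix by at most $n^{-3}$. The $L^2$ norm of $\operatorname{dist}(X,\operatorname{im}\Psi_Z)$ is therefore at least $\sqrt{D_\tau(R)}-2n^{-3}\ge(1-2/n)\sqrt{D_\tau(R)}$. ∎

In the next two lemmas, $\pi$ ranges over row permutations or, if $d=n$, over pairs of row and column permutations.

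**Lemma A.4 (Generic directions).** *Fix $0\le r\le p/2$, a matrix $W_h$ of rank at most $r$, and a space $\mathcal V$ of dimension at most $m$. Choose subspaces of dimensions $n-r$ and $d-r$ orthogonal to the column space and the row space of $W_h$. Let $W_t=\sum_{j>r}\sigma_ju_jv_j^T$, where the orthonormal frames come from independent Haar rotations of these subspaces. Let $\Pi_\pi$ project onto $\mathcal V+\mathbb R\,\pi W_h$. Then $\zeta=\max_\pi\|\Pi_\pi\pi W_t\|$ satisfies*
$$(\mathbb E\zeta^2)^{1/2}\le\sqrt{\frac m{(n-r)(d-r)}}\,\|W_t\|+C\sigma_{r+1}\sqrt\ell .$$

*Proof.* Let $\Pi$ project onto $\mathcal V$. First consider row permutations, and condition on the $v_j$. The $u_j$ are uncorrelated, with covariances at most $I/(n-r)$. Moreover, $\Pi_\pi-\Pi$ is a projection of rank at most one. Hence
$$\mathbb E_u\|\Pi_\pi\pi W_t\|^2\le\eta^2+\frac{\sigma_{r+1}^2}{n-r},\qquad\eta^2=\frac1{n-r}\sum_{j>r}\sigma_j^2\sum_{i=1}^n\|\Pi(e_iv_j^T)\|^2 .$$
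The quantity $\eta$ does not depend on $\pi$, and $\mathbb E\eta^2\le m\|W_t\|^2/((n-r)(d-r))$.

The function $\|\Pi_\pi\pi W_t\|$ is $\sigma_{r+1}$-Lipschitz in the left rotation. By (T4) and a union bound over $n!\le e^{n\ell}$ permutations, its largest excess over the conditional mean has $L^2$ norm at most $C\sigma_{r+1}\sqrt\ell$. This proves the claim for rows.

For permutations on both sides, averaging also over the $v_j$ gives the same second moment bound for each $\pi$. Apply (T4) to both rotations jointly, with Lipschitz constant $\sqrt2\sigma_{r+1}$, and take a union bound over $(n!)^2$ pairs. ∎

From now on, put $r=\lceil\ell^3\rceil$ if $p\ge2\lceil\ell^3\rceil$, and $r=p$ otherwise. Let $\sigma^h$ be $\sigma$ with all entries after the $r$-th set to zero, and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. The letters $G,H$ denote independent $k\times r$ matrices with independent $N(0,1/k)$ entries.

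**Lemma A.5 (Reduction to the leading directions).** *Let $m\le nd/\ell^{10}$, $0<R\le2\ell$, and $0<c_0\le1$. If $\mathcal T(\sigma^h)$ carries a $c_0D_{\sigma^h}(R)$-hard distribution, then $\mathcal T(\sigma)$ carries a $(c_0-C/\ell)D_\sigma(R)$-hard distribution.*

*Proof.* We may assume $r<p$. Draw $W_h$ from the given distribution and add $W_t$ from Lemma A.4. The sum lies in $\mathcal T(\sigma)$. Splitting $\pi W_t$ along $\Pi_\pi$ shows that, for every $\pi$,
$$\operatorname{dist}\big(\pi(W_h+W_t),\mathcal V\big)\ge\big(\operatorname{dist}^2(\pi W_h,\mathcal V)+\|W_t\|^2\big)^{1/2}-2\zeta. \tag{4}$$
Put $A=D_{\sigma^h}(R)+\|W_t\|^2\ge D_\sigma(R)$. From $e^{-2R_j}\ge1-2R_j$ we get $A\ge(r-2R)\sigma_r^2\ge r\sigma_r^2/2$. Lemma A.4 therefore gives $(\mathbb E\zeta^2)^{1/2}\le C\sqrt A/\ell$.

Minimize (4) over $\pi$ and take $L^2$ norms. The root mean loss is at least $(\sqrt{c_0}-2C/\ell)\sqrt A$, which proves the claim. ∎

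### A.5 LOWER BOUND IN THEOREM 2.1

Put $k=\lceil\ell^8m/d\rceil\le n$ and $R=\ln(m/d)+\Lambda$, so that $\ln(2k)+1\le R\le\ell$. Let $X=G\Sigma$, let $V$ be an independent uniform orthonormal $d\times r$ frame, and take the target $W=KXV^T$. Fix $\mathcal V$, with projection $\Pi$.

**Few features are aligned with $V$.** The operator $\mathcal A:Y\mapsto\Pi(YV^T)V$ on $\mathbb R^{n\times r}$ is symmetric, its eigenvalues lie in $[0,1]$, and $\mathbb E\operatorname{tr}\mathcal A\le mr/d$. Let $\mathcal V'$ be the span of its eigenvectors with eigenvalue above $1/\ell$. For every $Y$,
$$\operatorname{dist}^2(YV^T,\mathcal V)=\langle Y,(I-\mathcal A)Y\rangle\ge(1-1/\ell)\operatorname{dist}^2(Y,\mathcal V').$$
By Markov's inequality, with probability at least $1-1/\ell$,
$$\dim\mathcal V'\le\ell^2mr/d\le k/\ell^2 .$$

**The permutation carries little information.** Condition on such a $V$. Let $P$ and $Y\in\mathcal V'$ minimize $\|PKX-Y\|$, and draw $Z$ as in Lemma A.2. Lemmas A.2 and A.3 give
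$$\mathbb E\|PKX-Y\|^2\ge\mathbb E\operatorname{dist}^2(X,\Gamma_Z\mathcal V')\ge(1-4/n)D_{\sigma^h}(R).$$

Thus $W$ is $(1-C/\ell)D_{\sigma^h}(R)$-hard. Rescale with $\omega=\|G\|_{\rm op}$, for which (T5) gives $\mathbb E\omega^2\le1+C/\ell$. Lemma A.5 completes the proof. ∎

### A.6 PROOFS OF COROLLARY 2.2 AND THEOREM 2.3

*Corollary 2.2.* In this proof, $r$ is the rank in the statement. Equal rates give $D_\sigma(R)\le e^{-2R/r}\|\sigma\|^2$ for every spectrum of rank at most $r$. Equality holds for $r$ equal singular values.

The features in Theorem 2.1 do not depend on $\sigma$, and $(1+1/n)e^{-2/r}\le1$. Hence $\lceil e\,d\,\varepsilon^{-r}\ell^{10}\rceil$ features suffice whenever this number is at most $nd$. Also, $nd$ features always suffice.

Conversely, suppose that $m$ features suffice. The rows of every matrix in $\mathcal V$ lie in the span of $v_1,\dots,v_m$. Averaging over the right singular vectors of the target gives $m\ge(1-\varepsilon^2)d$. At the cost of a factor $4/3$, we may therefore assume $m\ge d$.

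If $m>nd/\ell^{10}$, we are done. Otherwise, put $R=\ln(m/d)+\Lambda\le\ell$. Theorem 2.1 for $r$ equal singular values gives
$$(1-C/\ell)e^{-2R/r}\le\varepsilon^2\le1/4 .$$
This forces $r\le2\ell$, and then $R\ge r\ln(1/\varepsilon)-C'$. ∎

*Theorem 2.3.* A uniform subset of $m$ weights gives the upper bound. For the lower bound, use Lemma A.4 with $r=0$ and $W_h=0$. The loss of $W_t$ is $\|\sigma\|^2-\zeta^2$, and
$$\mathbb E\zeta^2\le\|\sigma\|^2\Big(\sqrt{m/(nd)}+C\sqrt{\ell/s}\Big)^2 .$$
Expanding proves the claim for $s\ge\ell$. For $s<\ell$ the claim is trivial. ∎

### A.7 LOWER BOUND IN THEOREM 4.1 FOR ONE LAYER

Put
$$R=\ln m+\Lambda\le2\ell,\qquad b=2\lceil\ell^3\sqrt m\rceil,\qquad k=\lceil2\ell b\rceil .$$
For large $n$, these choices satisfy
$$k\le n,\qquad r\le b\le k/8,\qquad3\ell m\le kb/8,\qquad(k-b)R\ge2k\ln(2k). \tag{5}$$
Let $\theta$ and $R_j$ be given by (1) for $\sigma^h$. Put $D=D_{\sigma^h}(R)$ and $w_j=\min\{1,\sigma_j^2/\theta\}$ for $j\le r$. Then $w=\sum_jw_j=D/\theta\le r$.

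The target is $W=KXK^T$ with $X=G\Sigma H^T$. It can have far fewer than $m$ degrees of freedom, so Lemma A.3 does not apply. We use the linearity of the feature space instead.

**A small ball estimate.** For a subspace $\mathcal U\subset\mathbb R^{k\times k}$ of dimension at most $m$, put
$$Q_{\mathcal U}(X)=\operatorname{dist}^2(X,\mathcal U)+n^{-6}\|\Pi_{\mathcal U}X\|^2 .$$
We claim that, with $\lambda=e^2k/\theta$,
$$\ln\mathbb E\,e^{-\lambda Q_{\mathcal U}(X)/2}\le-(k-b)R-kw/4. \tag{6}$$

Let $Y$ be a centered Gaussian matrix with variance $1$ on $\mathcal U^\perp$ and variance $n^{-6}$ on $\mathcal U$. Then $e^{-\lambda Q_{\mathcal U}(X)/2}=\mathbb E_Ye^{\mathrm i\sqrt\lambda\langle Y,X\rangle}$. Integrating over $G$ and $H$ gives
$$\mathbb E\,e^{-\lambda Q_{\mathcal U}(X)/2}=\mathbb E_Y\prod_{j\le r}\det\Big(I+\frac{e^2\sigma_j^2}\theta\,\frac{YY^T}k\Big)^{-1/2}.$$

Let $A$ be the leading principal submatrix of $YY^T/k$ of order $k-b$. Replacing $YY^T/k$ by $A$ does not increase any of the determinants. For $x>0$,
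$$1+e^2\sigma_j^2x/\theta\ge e^{2R_j}(e^2x)^{w_j}.$$
This is immediate if $w_j=1$, and it follows from $1+w_jy\ge(1+y)^{w_j}$ otherwise. Applying it to the eigenvalues of $A$ bounds the expectation by
$$e^{-(k-b)(R+w)}\,\mathbb E(\det A)^{-w/2}. \tag{7}$$

If $Y$ were standard Gaussian, $\det A$ would be a product of independent variables $\chi_i^2/k$ for $i=b+1,\dots,k$. Since $b$ is even,
$$\mathbb E(\chi_i^2)^{-b/2}=\frac1{(i-2)(i-4)\cdots(i-b)}\le(i-b)^{-b/2}.$$
In the standard Gaussian case, therefore,
$$\mathbb E(\det A)^{-b/2}\le\big(k^{k-b}/(k-b)!\big)^{b/2}\le e^{kb/2}.$$
The actual law of $Y$ has density at most $n^{3m}$ with respect to the standard Gaussian law. By Hölder's inequality, $w\le b$, and (5),
$$\mathbb E(\det A)^{-w/2}\le\big(n^{3m}e^{kb/2}\big)^{w/b}\le e^{5kw/8}.$$
Inserting this into (7) and using $k-b\ge7k/8$ proves (6).

**Sampling both sides.** Fix $\mathcal V$ and choose optimal permutations for $W$. Given $X$, draw $Z$ and $Z'$ independently by Lemma A.2 for the row and the column permutation. Put $\mathcal U=\Gamma_Z\mathcal V\,\Gamma_{Z'}^T$. The expected loss is at least $\mathbb E\operatorname{dist}^2(X,\mathcal U)$. The entropy count in Lemma A.2 gives $I(X;Z,Z')\le2k\ln(2k)$.

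Apply (T1) to the joint law of $X$ and $(Z,Z')$ and the product of their marginals. By (6) and (5),
$$\frac\lambda2\,\mathbb EQ_{\mathcal U}(X)\ge(k-b)R+\frac{kw}4-2k\ln(2k)\ge\frac{kw}4 .$$
Hence $\mathbb EQ_{\mathcal U}(X)\ge D/(2e^2)$. The second term of $Q_{\mathcal U}$ has expectation at most $n^{-6}\|\sigma^h\|^2\le D/n^2$. Thus $W$ is $cD$-hard. Rescale with $\omega=\|G\|_{\rm op}\|H\|_{\rm op}$, for which $\mathbb E\omega^2\le C$, and apply Lemma A.5. ∎

### A.8 THEOREM 4.2 AND THE LOWER BOUND FOR CHAINS

Let $m\le n/\ell^{10}$, $k=\lceil\ell^8m\rceil$, and $R=\ln m+\Lambda\le\ell$. Let $J$ consist of the first $r$ columns of $I_n$. Consider the targets
$$W_1=KG\Sigma J^T,\qquad W_2=J\Sigma H^TK^T .$$

*Theorem 4.2.* Here $\sigma=\sigma^h$. Fix $\Psi$ and replace it by $(\gamma_0,\gamma)\mapsto\gamma_0\Psi(\gamma)$. This can only lower the loss, and it makes the loss homogeneous, so that rescaling applies.

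Choose optimal $P_0,P_1$ for $W_1$. Draw $Z$ for $P_1$ by Lemma A.2, and put $\tilde Z=(Z,P_0J)$ and $X=G\Sigma$. The matrix $P_0J$ takes at most $n^r$ values, so
$$I(X;\tilde Z)\le k\ln(2k)+r\ell\le k(R-1).$$
The map $S\mapsto\Gamma_ZSP_0J$ depends only on $\tilde Z$. It sends $P_1W_1P_0^T$ to $X$ and does not increase squared norms in expectation. Apply Lemma A.3 to its composition with $\Psi$, which has $m+1$ variables and degree at most $n+1$. The expected loss is at least $(1-4/n)D_\sigma(R)$. Rescaling with $\omega=\|G\|_{\rm op}$ and averaging over $\Psi$ proves the theorem. ∎

*Theorem 4.1 for $L\ge2$.* First let $L=2$. Fix $\mathcal V_1,\mathcal V_2$ and choose optimal $P_0,P_1,P_2$ for $(W_1,W_2)$. Repeat the preceding argument with
$$X=[\,G\Sigma,\ H\Sigma\,],\qquad\tilde Z=(Z,P_0J,P_2J),\qquad(S_1,S_2)\mapsto[\,\Gamma_ZS_1P_0J,\ \Gamma_ZS_2^TP_2J\,].$$
This map sends the permuted pair of targets to $X$. It sends $\mathcal V_1\times\mathcal V_2$ to a space of dimension at most $2m$. Moreover, $I(X;\tilde Z)\le k\ln(2k)+2r\ell\le k(R-1)$.

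In Lemma A.3, $\tau$ now lists each of $\sigma_1,\dots,\sigma_r$ twice. By convexity, $D_\tau(R)=2D_{\sigma^h}(R/2)$. Rescaling with $\omega=\max\{\|G\|_{\rm op},\|H\|_{\rm op}\}$ gives a $cD_{\sigma^h}(R/2)$-hard pair.

For general $L$, place such targets on $\lfloor L/2\rfloor$ disjoint pairs of consecutive layers. Allowing each pair its own permutations can only lower the loss. Hence
$$\mathcal E^{(L)}_m(\sigma)\ge cD_{\sigma^h}(R/2).$$
Similarly, the targets of Section A.7, placed in every layer, give $\mathcal E^{(L)}_m(\sigma)\ge cD_\sigma(R)$. The optimal rates in (1) are nonincreasing, so $R_j\le R/r\le1$ for $j>r$. Therefore $D_\sigma(R)\ge e^{-2}\sum_{j>r}\sigma_j^2$. Averaging the two lower bounds gives
$$\mathcal E^{(L)}_m(\sigma)\ge c\Big(D_{\sigma^h}(R/2)+\sum_{j>r}\sigma_j^2\Big)\ge c\,D_\sigma(R/2).\qquad∎$$
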